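\documentclass[12pt]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=black,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bK}{\mathbf{K}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\cost}{\mathsf{m}}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A bilinear representation of isotropic kernels with application to fast low-rank kernel methods}
\author{Claude}
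\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Random Fourier features, the Nystr\"om method and their refinements replace an $N\times N$ kernel matrix by a matrix of rank $r$, on which they spend at least $Nr$ operations. We prove that this cost can be beaten for every isotropic kernel that is positive definite in all dimensions, on every dataset, with only a logarithmic dependence on the accuracy. Given $N$ points of $\R^{d}$, we construct a subset of the points and a linear operator that recovers any function of the reproducing kernel Hilbert space, at all $N$ points, from its values on the subset. The error bound is that of the Nystr\"om method with ridge leverage score sampling. Building and applying the operator takes $Nr^{0.626}+r^{2.373}$ operations, up to logarithms and a polynomial in $d$. The construction does not depend on the kernel: one operator serves the Gaussian, Mat\'ern, generalized Cauchy and all other kernels of the class, at all bandwidths. As a consequence, kernel ridge regression with arbitrary regularization is solved within the same bound, where $r$ is the effective dimension. The proof shows that the pairwise products of two families of about $\sqrt{r}$ random features do the work of $r$ Gaussian process samples. These products are then handled by fast matrix multiplication, without being formed.
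\end{abstract}

\section{Introduction}

Let us first set up the notation. An \emph{isotropic kernel} is a function of the form $K(\bu)=k(\|\bu\|^{2})$, $\bu\in\R^{d}$. We write $\Phi_{\infty}$ for the class of continuous isotropic kernels with $K(\mathbf{0})=1$ that are positive definite in every dimension. Schoenberg \cite{schoenberg} proved that $K\in\Phi_{\infty}$ exactly when
\begin{equation}
K(\bu)=\E\big[e^{-R\|\bu\|^{2}}\big]\label{eq:schoenberg}
\end{equation}
for some random variable $R\geq0$. The class contains the Gaussian, exponential power, Mat\'ern and generalized Cauchy kernels, at every bandwidth. Langren\'e, Warin and Gruet \cite{lwg} add the Tricomi and Fox $H$ kernels to this list. They also give explicit spectral samplers, which make the random Fourier features of \cite{rr} available for all these kernels.

Fix distinct points $\bx_{1},\ldots,\bx_{N}\in\R^{d}$. Let $\bK=(K(\bx_{i}-\bx_{j}))_{i,j}$ be the kernel matrix, let $\sigma_{1}\geq\cdots\geq\sigma_{N}$ be its eigenvalues, and let $\cH_{K}$ be the reproducing kernel Hilbert space of $K$. How far $\bK$ can be compressed is measured by its \emph{spectral tail} or by its \emph{effective dimension},
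\[
\tau_{r}(\bK)=\frac{1}{r}\sum_{j>r}\sigma_{j},\qquad\cN_{\lambda}(\bK)=\sum_{j}\frac{\sigma_{j}}{\sigma_{j}+\lambda}\quad(\lambda>0).
\]
Splitting the sums at $j=r$ or at $\sigma_{j}=\lambda$ shows that, for integers $r,c\geq1$,
\begin{equation}
\lambda\geq\tau_{r}\ \Rightarrow\ \cN_{\lambda}\leq2r,\qquad r\geq2\cN_{\lambda}\ \Rightarrow\ \tau_{r}\leq\lambda,\qquad\tau_{cr}\leq\tau_{r}/c.\label{eq:tail}
\end{equation}

With $M$ random features, a multiplication by the kernel matrix costs $NM$ operations instead of $N^{2}$. Much of the later literature aims to bring $M$ down to the effective dimension. Plain Fourier features do not achieve this \cite{avron}. The Nystr\"om method with ridge leverage score sampling does \cite{musco}. It selects a set $S$ of $\cO(r\log r)$ points such that the matrix $L$ of kernel interpolation from $S$ satisfies
\begin{equation}
\|\mathbf{f}-L\mathbf{f}\|^{2}\leq\tau_{r}(\bK)\,\|f\|_{\cH_{K}}^{2}\quad\text{for all }f\in\cH_{K},\qquad\mathbf{f}=(f(\bx_{i}))_{i\leq N}.\label{eq:nystrom}
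\end{equation}
The same right-hand side appears in the sharp general bound for recovery from function values \cite{dku}. Leverage score sampling leads to kernel ridge regression in about $Nr$ operations \cite{bless}. For the Gaussian kernel on data of bounded radius, sketching reaches a similar cost \cite{ahle,wz}. Structured frequencies reduce the cost of each feature \cite{fastfood,msw}.

All these methods stop at $Nr$, which is the number of entries of the feature matrix. For algorithms that only query the entries of a general kernel matrix, this is a lower bound: ridge regression with parameter $\lambda$ needs $\Omega(N\cN_{\lambda})$ queries \cite{fwy}. Methods that use the coordinates of the points can escape it, but the known ones have other restrictions. The fast Gauss transform \cite{fgt} is exponential in $d$. Hashing methods are polynomial in the inverse accuracy, and require a nonnegative vector \cite{bimw} or a sparsity assumption on $\bK$ \cite{iksw}. Finally, when nothing is assumed about the rank, high accuracy requires essentially quadratic time under the strong exponential time hypothesis \cite{bis}.

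This leaves open whether a kernel matrix of numerical rank $r$, in high dimension, can be handled with fewer than $r$ operations per point. We show that it can. The contributions are as follows.
\begin{itemize}
\item We obtain \eqref{eq:nystrom}, with $\tau_{r}(\bK)+\delta$ in place of $\tau_{r}(\bK)$, for a matrix $L$ that is built and applied in
\[
d^{\cO(1)}\cdot\tO\big(Nr^{0.626}+r^{2.373}\big)
\]
operations (Theorem~\ref{thm:main}, the main result). The accuracy $\delta$ and the aspect ratio of the data enter only through logarithms. To our knowledge, this is the first such bound that is polynomial in $d$ and whose cost per point is sublinear in $r$, even for the Gaussian kernel.
\item The same matrix $L$ works for all kernels of $\Phi_{\infty}$ at once. The law of $R$ in \eqref{eq:schoenberg} need not be known or simulated.
\item We deduce algorithms with this cost for kernel summation, for the simulation of Gaussian fields, and for kernel ridge regression with any regularization parameter (Corollaries~\ref{cor:sum} and~\ref{cor:krr}).
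\item The key step is a data-independent estimator of the kernel matrix, built from random vectors of dimension $D$, whose relative variance decays like $D^{-2}$ instead of $D^{-1}$ (Theorem~\ref{thm:variance}). It applies to any entrywise product of low-rank kernels, stationary or not.
\item We show that any exponent below $1$ in place of $0.626$ gives an algorithm for clique detection of a kind that is known only through fast matrix multiplication (Proposition~\ref{prop:hard}).
\end{itemize}
Section~\ref{sec:bilinear} constructs the bilinear features. Section~\ref{sec:sampling} turns them into an interpolation operator, and Section~\ref{sec:isotropic} proves the main theorem. Section~\ref{sec:consequences} gives its consequences, and Section~\ref{sec:conclusion} concludes. Two auxiliary lemmas are proved in Appendices~\ref{app:ridge} and~\ref{app:gauss}.

\paragraph*{Conventions}
The symbol $\circ$ is the entrywise product, $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_{A}^{2}=v^{\top}Av$. We count exact operations on real numbers. Elementary functions, evaluations of $k$, and uniform or Gaussian draws have unit cost.

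We fix $\omega>2$ such that $n\times n$ matrices can be multiplied in $\cO(n^{\omega})$ operations. By block recursion, the same bound holds for the Cholesky factor of a positive definite matrix and for its inverse. We fix $\theta\leq1$ such that products of shapes $(n^{2}\times n)(n\times n)$ and $(n\times n^{2})(n^{2}\times n)$ take $\cO(n^{2+2\theta})$ operations. The exponents of these square and rectangular problems are at most $2.372927$ and $3.251640$ \cite[Table~3]{lgu}, so we may take
\[
\omega=2.373,\qquad\theta=0.626.
\]
Any improvement of these exponents carries over. Strassen's algorithm already gives $\theta=0.904$.

\section{Bilinear representation of product kernels}\label{sec:bilinear}

In this section we work with matrices that factor entrywise into matrices of low rank. Gaussian kernel matrices are very close to such matrices (Lemma~\ref{lem:gauss}).

\begin{defn}
A matrix $\bK\in\R^{N\times N}$ is a \emph{product matrix} of length $T$ and width $b$ if $\bK=P_{1}\circ\cdots\circ P_{T}$, where $P_{t}$ is the Gram matrix of given vectors $\psi_{t}(1),\ldots,\psi_{t}(N)\in\R^{b}$. We write $P_{>t}=P_{t+1}\circ\cdots\circ P_{T}$, and $P_{>T}$ is the matrix of ones.
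\end{defn}

A \emph{Gaussian sketch of size $D$} is a matrix with $D$ rows and independent centered Gaussian entries of variance $1/D$.

\begin{lem}\label{lem:step}
Let $F\in\R^{N\times p}$ have columns $f_{1},\ldots,f_{p}$, let $H\in\R^{N\times N}$ be symmetric, and let $G\in\R^{D\times p}$ be a Gaussian sketch. For $u,v\in\R^{N}$, the variable $\xi=u^{\top}[(FG^{\top}GF^{\top}-FF^{\top})\circ H]v$ is centered, and
\begin{equation}
\E[\xi^{2}]\leq\frac{2}{D}\sum_{\alpha,\beta}\big[(u\circ f_{\alpha})^{\top}H(v\circ f_{\beta})\big]^{2}.\label{eq:step}
\end{equation}
If $H\succeq0$, then $\E[\xi^{2}]\leq\frac{2}{D}\|u\|_{FF^{\top}\circ H}^{2}\|v\|_{FF^{\top}\circ H}^{2}$.
\end{lem}
\begin{proof}
We have $\xi=\sum_{\alpha,\beta}(G^{\top}G-I)_{\alpha\beta}\,m_{\alpha\beta}$, where $m_{\alpha\beta}=(u\circ f_{\alpha})^{\top}H(v\circ f_{\beta})$. The entries of $G^{\top}G-I$ on and above the diagonal are centered and uncorrelated, with variances $2/D$ and $1/D$ respectively. This gives \eqref{eq:step}. The last claim follows from the Cauchy--Schwarz inequality and the identity
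\begin{equation}
\sum_{\alpha}\|u\circ f_{\alpha}\|_{H}^{2}=\|u\|_{FF^{\top}\circ H}^{2},\label{eq:hadamard}
\end{equation}
which is checked by expanding both sides.
\end{proof}

Let $G_{1},\ldots,G_{T}$ be independent Gaussian sketches of sizes $D_{1},\ldots,D_{T}$. The \emph{left chain} of $\bK$ is defined, for $i\leq N$, by
\[
a_{0}(i)=1,\qquad a_{t}^{+}(i)=a_{t-1}(i)\otimes\psi_{t}(i),\qquad a_{t}(i)=G_{t}a_{t}^{+}(i).
\]
Let $A_{t}$ and $A_{t}^{+}=A_{t-1}\circ P_{t}$ be the Gram matrices of the vectors $a_{t}(i)$ and $a_{t}^{+}(i)$. Put $Y_{t}=A_{t}\circ P_{>t}$. Then
\begin{equation}
Y_{0}=\bK,\qquad Y_{t-1}=A_{t}^{+}\circ P_{>t},\qquad Y_{T}=A_{T}.\label{eq:Y}
\end{equation}
This chain is a tensor train random projection. The next lemma is a form of its known second moment bound \cite{rakhshan,ahle}.

\begin{lem}\label{lem:chain}
Let $\pi_{t}=\prod_{j\leq t}(1+2/D_{j})$. Then $\E[Y_{t}]=\bK$ and, for all $u,v\in\R^{N}$,
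\[
\E\big[\|u\|_{Y_{t}}^{2}\|v\|_{Y_{t}}^{2}\big]\leq\pi_{t}\|u\|_{\bK}^{2}\|v\|_{\bK}^{2},\qquad\E\big[(u^{\top}(Y_{t}-\bK)v)^{2}\big]\leq(\pi_{t}-1)\|u\|_{\bK}^{2}\|v\|_{\bK}^{2}.
\]
\end{lem}
\begin{proof}
Condition on $G_{1},\ldots,G_{t-1}$. Apply Lemma~\ref{lem:step} with $H=P_{>t}$ and with the matrix $F$ whose rows are the $a_{t}^{+}(i)$. It shows that $u^{\top}(Y_{t}-Y_{t-1})v$ is centered, with variance at most $\frac{2}{D_{t}}\|u\|_{Y_{t-1}}^{2}\|v\|_{Y_{t-1}}^{2}$. By the Cauchy--Schwarz inequality, the conditional covariance of $\|u\|_{Y_{t}}^{2}$ and $\|v\|_{Y_{t}}^{2}$ has the same bound. The first inequality follows by induction. For the second, add the variances of the martingale increments and use $\frac{2}{D_{t}}\pi_{t-1}=\pi_{t}-\pi_{t-1}$.
\end{proof}

One chain of size $D$ has a variance of order $1/D$. We now combine two chains in such a way that their errors multiply.

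\begin{defn}\label{def:bilinear}
Take a left chain with all sizes equal to $D$. With further independent Gaussian sketches $G_{t}'$ of size $D$, define the \emph{right chain} by
\[
c_{T}(i)=1,\qquad c_{t-1}(i)=G_{t}'\big(c_{t}(i)\otimes\psi_{t}(i)\big),
\]
and let $C_{t}$ be the Gram matrix of the vectors $c_{t}(i)$. The \emph{bilinear feature matrix} $Z$ of size $D$ has as its $i$-th row the concatenation of the vectors $a_{t}^{+}(i)\otimes c_{t}(i)$, $1\leq t\leq T$. It has at most $TbD^{2}$ columns. The \emph{bilinear estimator} is
\begin{equation}
\widehat{\bK}=\sum_{t=1}^{T}A_{t}^{+}\circ C_{t}-\sum_{t=1}^{T-1}A_{t}\circ C_{t}=Z\Gamma Z^{\top},\label{eq:estimator}
\end{equation}
where $\Gamma$ is block diagonal, with blocks $(I-G_{t}^{\top}G_{t})\otimes I$ for $t<T$, and $I$ for $t=T$.
\end{defn}

\begin{thm}\label{thm:variance}
Let $\bK$ be a product matrix of length $T$ and width $b$, and let $D\geq4T$. Then $\E[\widehat{\bK}]=\bK$ and, for all $u,v\in\R^{N}$,
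\begin{align}
\E\big[(u^{\top}(\widehat{\bK}-\bK)v)^{2}\big] & \leq\frac{16T^{2}}{D^{2}}\|u\|_{\bK}^{2}\|v\|_{\bK}^{2},\label{eq:variance}\\
\E\big[\|\Gamma Z^{\top}v\|^{2}\big] & \leq2Tb\,\|v\|_{\bK}^{2}.\label{eq:coefficients}
\end{align}
\end{thm}
\begin{proof}
If each $C_{t}$ in \eqref{eq:estimator} is replaced by $P_{>t}$, the sums telescope to $\bK$, by \eqref{eq:Y}. Since $C_{T}=P_{>T}$, this gives
\begin{equation}
\widehat{\bK}-\bK=\sum_{t=1}^{T-1}(A_{t}^{+}-A_{t})\circ(C_{t}-P_{>t}).\label{eq:error}
\end{equation}
We have $(1+2/D)^{T}\leq e^{2T/D}\leq1+4T/D\leq2$. Lemma~\ref{lem:chain}, applied to the factors $P_{T},\ldots,P_{t+1}$ in this order, shows that $\E[C_{t}]=P_{>t}$ and that
\begin{equation}
\E\big[(u'^{\top}(C_{t}-P_{>t})v')^{2}\big]\leq\frac{4T}{D}\|u'\|_{P_{>t}}^{2}\|v'\|_{P_{>t}}^{2}\qquad\text{for all }u',v'\in\R^{N}.\label{eq:right}
\end{equation}
Let $\xi_{t}=u^{\top}[(A_{t}^{+}-A_{t})\circ(C_{t}-P_{>t})]v$. Conditionally on the right chain and on $G_{1},\ldots,G_{t-1}$, the variable $\xi_{t}$ is centered. Hence $\widehat{\bK}$ is unbiased and the $\xi_{t}$ are uncorrelated.

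Let $f_{\alpha}$ be the columns of the matrix with rows $a_{t}^{+}(i)$. They are independent of the right chain. Using \eqref{eq:step}, then \eqref{eq:right}, then \eqref{eq:hadamard} with \eqref{eq:Y}, and finally Lemma~\ref{lem:chain}, we get
\begin{align*}
\E[\xi_{t}^{2}] & \leq\frac{2}{D}\sum_{\alpha,\beta}\E\Big[\big((u\circ f_{\alpha})^{\top}(C_{t}-P_{>t})(v\circ f_{\beta})\big)^{2}\Big]\\
 & \leq\frac{8T}{D^{2}}\E\Big[\sum_{\alpha}\|u\circ f_{\alpha}\|_{P_{>t}}^{2}\sum_{\beta}\|v\circ f_{\beta}\|_{P_{>t}}^{2}\Big]\\
 & =\frac{8T}{D^{2}}\E\big[\|u\|_{Y_{t-1}}^{2}\|v\|_{Y_{t-1}}^{2}\big]\leq\frac{16T}{D^{2}}\|u\|_{\bK}^{2}\|v\|_{\bK}^{2}.
\end{align*}
Summing over $t$ proves \eqref{eq:variance}.

The $t$-th block of $Z^{\top}v$ is independent of $G_{t}$, and its mean squared norm is $v^{\top}\E[A_{t}^{+}\circ C_{t}]v=\|v\|_{\bK}^{2}$. If $G_{t}$ has $p$ columns, then $p\leq bD$ and $\E[(I-G_{t}^{\top}G_{t})^{2}]=\frac{p+1}{D}I\preceq2bI$. Summing over the $T$ blocks proves \eqref{eq:coefficients}.
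\end{proof}

The bound \eqref{eq:variance} is the one satisfied by the empirical covariance of $D^{2}/(8T^{2})$ Gaussian vectors with covariance $\bK$. It is a relative bound, so small eigenvalues of $\bK$ do not affect it. It concerns one pair $u,v$ at a time, and we make no claim that $\widehat{\bK}$ approximates $\bK$ spectrally. It does, however, imply a uniform one-sided inequality for the features.

\begin{thm}\label{thm:domination}
Let $\bK$ be a product matrix of length $T$ and width $b$, let $r\geq1$, and let $\lambda>0$ satisfy $\lambda\geq\tau_{r}(\bK)$. Let $Z_{1},\ldots,Z_{J}$ be independent bilinear feature matrices of size $D\geq16T\sqrt{r}$, and put $Z_{*}=\sqrt{2Tb/J}\,[Z_{1},\ldots,Z_{J}]$. Then, with probability at least $1-Ne^{-J/24}$,
\[
\bK+\lambda I\preceq16\,(Z_{*}Z_{*}^{\top}+\lambda I).
\]
\end{thm}
\begin{proof}
Put $\kappa=2Tb$ and $\Sigma=\bK+\lambda I$. For one bilinear feature matrix $Z$, let
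\[
V=\sqrt{8}\,\Sigma^{-1/2}\big[\sqrt{\kappa}Z,\ \sqrt{\lambda}I\big],\qquad U=I-(I+VV^{\top})^{-1}.
\]
Then $0\preceq U\preceq I$ and $U\preceq VV^{\top}$. Fix a unit vector $w$, and recall that
\[
w^{\top}(I+VV^{\top})^{-1}w=\min_{y}\big\{\|w-Vy\|^{2}+\|y\|^{2}\big\}.
\]
Let $v=\Sigma^{-1/2}w$, so that $\|v\|_{\bK}^{2}+\lambda\|v\|^{2}=1$. Choose $y=8^{-1/2}(\kappa^{-1/2}\Gamma Z^{\top}v,\ \sqrt{\lambda}v)$. By \eqref{eq:coefficients}, $\E[\|y\|^{2}]\leq1/8$. Moreover $w-Vy=\Sigma^{-1/2}(\bK-\widehat{\bK})v$. Apply \eqref{eq:variance} with $u$ running over the columns of $\Sigma^{-1/2}$, and use \eqref{eq:tail}:
\[
\E\big[\|w-Vy\|^{2}\big]\leq\frac{16T^{2}}{D^{2}}\cN_{\lambda}(\bK)\leq\frac{32T^{2}r}{D^{2}}\leq\frac{1}{8}.
\]
Since $w$ is arbitrary, $\E[U]\succeq\frac{3}{4}I$.

The matrix Chernoff inequality \cite[Theorem~1.1]{tropp} implies the following. If $U_{1},\ldots,U_{J}$ are independent $N\times N$ matrices with $0\preceq U_{j}\preceq I$ and $\sum_{j}\E[U_{j}]\succeq mI$, then $\sum_{j}U_{j}\succeq\frac{2}{3}mI$ with probability at least $1-Ne^{-m/18}$. With $m=3J/4$, we obtain
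\[
\tfrac{1}{2}I\preceq\frac{1}{J}\sum_{j}V_{j}V_{j}^{\top}=8\,\Sigma^{-1/2}(Z_{*}Z_{*}^{\top}+\lambda I)\Sigma^{-1/2}.\qedhere
\]
\end{proof}

The matrix $Z$ is too large to be written down, but it can be applied quickly.

\begin{prop}\label{prop:cost}
The two chains can be computed at all $N$ points in $\cO(Tb(N+D^{2})D^{2\theta})$ operations. After this, $Z$ and $Z^{\top}$ can be applied to a vector within the same bound, and a row of $Z$ can be formed in $\cO(TbD^{2})$ operations.
\end{prop}
\begin{proof}
Cut the points into groups of $D^{2}$. A product of shape $(N\times D)(D\times D)$ or $(D\times N)(N\times D)$ then costs $\cO((N+D^{2})D^{2\theta})$. Each step of a chain consists of at most $b$ such products.

To compute $Zw$, write the $t$-th block of $w$ as a matrix $w_{t}$ with at most $bD$ rows and $D$ columns, so that $(Zw)_{i}=\sum_{t}a_{t}^{+}(i)^{\top}w_{t}c_{t}(i)$. For each $t$, the vectors $a_{t}^{+}(i)^{\top}w_{t}$ are given by $b$ products of the first shape, and $N$ inner products remain. The $t$-th block of $Z^{\top}v$ is $\sum_{i}v_{i}a_{t}^{+}(i)c_{t}(i)^{\top}$, which is given by $b$ products of the second shape. The claim on rows is immediate.
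\end{proof}

\begin{rem}
Several ingredients have precedents. Left and right sketches are used together for tensor train approximation in \cite{kressner}. The alternating sum \eqref{eq:estimator} has the shape of the tangent space projector of \cite{lubich}, and products of errors as in \eqref{eq:error} underlie sparse grids and multi-index Monte Carlo \cite{mimc}. That low moments suffice for a one-sided spectral bound is the theme of \cite{oliveira,camano}. Proposition~\ref{prop:cost} is the baby-step giant-step device used for polynomials in \cite{brent,nz}. There the cost is governed by the number of monomials. Theorems~\ref{thm:variance} and~\ref{thm:domination} replace this number, which is $b^{T}$ here, by the numerical rank on the data.
\end{rem}

\section{Sampling interpolation nodes}\label{sec:sampling}

By Theorem~\ref{thm:domination}, the span of the bilinear features nearly contains the range of $\bK$. We now fit these features by weighted least squares on a few points. Given $p_{1},\ldots,p_{N}\in(0,1]$, a \emph{sampling matrix} $W$ is a diagonal matrix with independent entries, where $W_{ii}=p_{i}^{-1/2}$ with probability $p_{i}$, and $W_{ii}=0$ otherwise. The $i$-th row of a matrix $F$ is denoted by $F_{i}$. We need two standard tools.

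\begin{lem}\label{lem:rows}
Let $F\in\R^{N\times M}$, and let $H\succ0$ satisfy $F^{\top}F\preceq H$. Suppose that $p_{i}\geq\min\{1,\Lambda F_{i}H^{-1}F_{i}^{\top}\}$ for all $i$. Then, with probability at least $1-2Me^{-\Lambda/10}$,
\[
-\tfrac{1}{2}H\preceq F^{\top}W^{2}F-F^{\top}F\preceq\tfrac{1}{2}H.
\]
\end{lem}
\begin{proof}
The matrices $X_{i}=(W_{ii}^{2}-1)H^{-1/2}F_{i}^{\top}F_{i}H^{-1/2}$ are independent and centered, with $\|X_{i}\|\leq1/\Lambda$ and $\sum_{i}\E[X_{i}^{2}]\preceq I/\Lambda$. The matrix Bernstein inequality \cite[Theorem~1.4]{tropp} bounds the probability that $\|\sum_{i}X_{i}\|\geq x$ by $2M\exp(-\Lambda x^{2}/(2+2x/3))$. Take $x=1/2$.
\end{proof}

\begin{lem}\label{lem:ridge}
Let $F\in\R^{N\times M}$, $\mu>0$ and $\delta\in(0,1/2)$, and put $A=F^{\top}F+\mu I$. Suppose that $F$ and $F^{\top}$ can be applied in $\cost\geq N$ operations, and that any $M$ rows of $F$ can be formed in $\tO(M^{\omega})$ operations. After $\tO(\cost+M^{\omega})$ operations, with probability at least $1-\delta$:

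a) we know numbers $\ell_{i}\geq F_{i}A^{-1}F_{i}^{\top}$ with $\sum_{i}\ell_{i}=\cO(M)$;

b) for any $y\in\R^{N}$ and $\varepsilon\in(0,1)$, we can compute $w$ with $\|w-A^{-1}F^{\top}y\|_{A}\leq\varepsilon\|y\|$ in $\cO((\cost+M^{2})\log(2/\varepsilon))$ operations.

Here $\tO$ hides powers of $\log(NM(1+\|F\|^{2}/\mu)/\delta)$.
\end{lem}

The proof is in Appendix~\ref{app:ridge}. The sampling probabilities in the next theorem combine leverage scores with the pointwise size of the residual, following Krieg and Ullrich \cite{ku}.

\begin{thm}\label{thm:product}
Let $\bK_{1},\ldots,\bK_{Q}$ be $N\times N$ product matrices of length $T$ and width $b$, with diagonal entries at most $2$. Let $r\geq1$ and $\delta\in(0,1/2)$. There are quantities
\[
M=\tO(QbT^{3}r),\qquad\cost=\tO(QbT^{1+2\theta}Nr^{\theta}+M^{2}),
\]
and a randomized algorithm that, in $\tO(Q\cost+M^{\omega})$ operations, returns a set $S$ of $\tO(M)$ indices and a representation of a matrix $L\in\R^{N\times N}$ whose columns outside $S$ vanish. The matrices $L$ and $L^{\top}$ can be applied in $\tO(\cost)$ operations. With probability at least $1-\delta$, we have $\|L\|\leq\sqrt{2N}$ and
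\begin{equation}
\|(I-L)\bK_{q}^{1/2}\|^{2}\leq300\,(\tau_{r}(\bK_{q})+\delta)\qquad\text{for all }q\leq Q.\label{eq:product}
\end{equation}
Here $\tO$ hides powers of $\log(NQTbr/\delta)$.
\end{thm}
\begin{proof}
Put $\lambda_{q}=\tau_{r}(\bK_{q})+\delta$. The algorithm does not use these numbers. In each random step below, the cost is polylogarithmic in the inverse failure probability. We therefore let all the steps succeed together with probability at least $1-\delta$, and stop the algorithm if it exceeds its stated bounds.

\emph{Step 1: features.} Apply Theorem~\ref{thm:domination} to each $\bK_{q}$, with $D=\lceil16T\sqrt{r}\rceil$ and $J=\cO(\log(NQ/\delta))$. Let $Z$ now denote the concatenation of the $Q$ matrices $Z_{*}$, padded with zeros to $M=QJTbD^{2}$ columns. Then
\begin{equation}
\bK_{q}+\lambda_{q}I\preceq16\,(ZZ^{\top}+\lambda_{q}I)\qquad\text{for all }q.\label{eq:dominated}
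\end{equation}
By Proposition~\ref{prop:cost}, building $Z$ and applying $Z$ or $Z^{\top}$ take at most $\cost$ operations. Also $\E[\tr ZZ^{\top}]\leq4QT^{2}bN$, so Markov's inequality gives $\log(1+\|Z\|^{2}/\delta)=\tO(1)$. Apply Lemma~\ref{lem:ridge} with $F=Z$ and $\mu=\delta$, and let $\ell_{i}$ be the resulting scores.

\emph{Step 2: residuals.} Let
\[
\Pi=\delta(ZZ^{\top}+\delta I)^{-1}=I-Z(Z^{\top}Z+\delta I)^{-1}Z^{\top},\qquad E_{q}=\Pi\bK_{q}^{1/2}.
\]
Since $\delta\leq\lambda_{q}$, we have $\Pi\preceq\lambda_{q}(ZZ^{\top}+\lambda_{q}I)^{-1}$. Together with $\Pi^{2}\preceq\Pi$ and \eqref{eq:dominated}, this gives
\begin{equation}
E_{q}^{\top}E_{q}\preceq\bK_{q}^{1/2}\Pi\bK_{q}^{1/2}\preceq16\lambda_{q}\bK_{q}(\bK_{q}+\lambda_{q}I)^{-1}\preceq16\lambda_{q}I.\label{eq:residual}
\end{equation}
Let $e_{qi}=(\Pi\bK_{q}\Pi)_{ii}$ be the squared norm of the $i$-th row of $E_{q}$. Taking traces in \eqref{eq:residual} and using \eqref{eq:tail}, we get $\sum_{i}e_{qi}\leq32r\lambda_{q}$.

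To estimate the $e_{qi}$, draw a fresh left chain of $\bK_{q}$ with $D_{1}=\cdots=D_{T-1}=128T$ and $D_{T}=64$, so that $\pi_{T}-1<1/16$. Let $F\in\R^{N\times64}$ have rows $a_{T}(i)$. Apply Lemma~\ref{lem:chain} with $u=v$ equal to the $i$-th column of $\Pi$. By Chebyshev's inequality, $\|(\Pi F)_{i}\|^{2}$ lies in $[\frac{1}{2}e_{qi},\frac{3}{2}e_{qi}]$ with probability at least $3/4$. The medians over $\cO(\log(NQ/\delta))$ independent chains therefore lie in these intervals for all $q$ and $i$.

Since $\E[\tr FF^{\top}]\leq2N$, Markov's inequality and Lemma~\ref{lem:ridge}b) let us compute all squared row norms of $\Pi F$, to additive error $\delta/N$, in $\tO(\cost)$ operations. Adding $2\delta/N$ to the computed medians gives numbers $\tilde{e}_{qi}>0$ such that
\begin{equation}
\tilde{e}_{qi}\geq\tfrac{1}{2}e_{qi},\qquad\sum_{i}\tilde{e}_{qi}\leq48r\lambda_{q}+3\delta\leq51r\lambda_{q}.\label{eq:estimates}
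\end{equation}
This step costs $\tO(Q\cost)$ operations.

\emph{Step 3: nodes.} Let $\Lambda$ be a large constant multiple of $\log(NMQ/\delta)$, and draw a sampling matrix $W$ with
\[
p_{i}=\min\Big\{1,\ \frac{1}{N}+\Lambda\ell_{i}+7\Lambda r\sum_{q}\frac{\tilde{e}_{qi}}{\sum_{j}\tilde{e}_{qj}}\Big\}.
\]
The sum of the $p_{i}$ is $\cO(\Lambda M)$, so the set $S=\{i:W_{ii}\neq0\}$ has size $\tO(M)$. Define
\[
H=Z^{\top}W^{2}Z+\delta I,\qquad L=ZH^{-1}Z^{\top}W^{2}.
\]
The nonzero columns of $H^{-1}Z^{\top}W^{2}$ are computed from the rows of $Z$ indexed by $S$, in $\tO(M^{\omega})$ operations. After this, $L$ and $L^{\top}$ are applied in $\tO(\cost)$ operations.

Lemma~\ref{lem:rows}, applied to $Z$ and $Z^{\top}Z+\delta I$, gives $H\succeq\frac{1}{2}(Z^{\top}Z+\delta I)$. Together with the definition of $H$, this yields
\begin{equation}
\|ZH^{-1/2}\|\leq\sqrt{2},\qquad\|H^{-1/2}Z^{\top}W\|\leq1,\qquad\sqrt{\delta}\,\|H^{-1/2}\|\leq1.\label{eq:norms}
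\end{equation}
As $\|W\|\leq\sqrt{N}$, we get $\|L\|\leq\sqrt{2N}$. By \eqref{eq:estimates}, $p_{i}\geq\min\{1,\Lambda e_{qi}/(16\lambda_{q})\}$. Lemma~\ref{lem:rows}, applied to $E_{q}$ and $16\lambda_{q}I$, then gives $\|WE_{q}\|^{2}\leq24\lambda_{q}$.

\emph{Step 4: error.} Let $y=\bK_{q}^{1/2}w$ with $\|w\|=1$. Write $y=Z\beta+e$, where $\beta=Z^{\top}(ZZ^{\top}+\delta I)^{-1}y$ and $e=\Pi y=E_{q}w$. By \eqref{eq:residual},
\[
\|e\|^{2}+\delta\|\beta\|^{2}=y^{\top}\Pi y\leq16\lambda_{q}.
\]
Since $LZ=Z-\delta ZH^{-1}$, we have $y-Ly=e+\delta ZH^{-1}\beta-ZH^{-1}Z^{\top}W^{2}e$. By \eqref{eq:norms},
\[
\|y-Ly\|\leq\|e\|+\sqrt{2\delta}\,\|\beta\|+\sqrt{2}\,\|We\|\leq(4+\sqrt{32}+\sqrt{48})\sqrt{\lambda_{q}}\leq\sqrt{300\lambda_{q}}.\qedhere
\]
\end{proof}

\begin{rem}
Theorem~\ref{thm:product} does not use stationarity. For example, after scaling, it applies to the polynomial kernel $(1+\bx^{\top}\bx')^{T}$, with $b=d+1$.
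\end{rem}

\section{Interpolation of isotropic kernels}\label{sec:isotropic}

We assume that positive lower and upper bounds on the distances $\|\bx_{i}-\bx_{j}\|$, $i\neq j$, are known, and we denote their ratio by $\Delta$. For coordinates given with $B$ bits in fixed point, $\log\Delta=\cO(B+\log d)$. The class $\Phi_{\infty}$ is invariant under dilations, so we may assume that the distances lie in $[1/\Delta,1]$. For $s\geq0$, let $\bK^{(s)}$ be the Gaussian kernel matrix with entries $e^{-s\|\bx_{i}-\bx_{j}\|^{2}}$.

\begin{lem}\label{lem:gauss}
Let $T=d(\lceil\log_{2}\Delta\rceil+3)$, let $n$ be an integer with $Te^{-n}\leq1$, and let $0<s\leq n\Delta^{2}$. There is a product matrix of length $T$ and width $16n+1$ whose entries differ from those of $\bK^{(s)}$ by at most $(2T+1)e^{-n}$. Its vectors $\psi_{t}(i)$ can be computed in $\cO(NTn)$ operations.
\end{lem}

The proof is in Appendix~\ref{app:gauss}. The next lemma compares spectral tails across bandwidths and kernels.

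\begin{lem}\label{lem:monotone}
The function $s\mapsto\tau_{r}(\bK^{(s)})$ is nondecreasing. If $K$ is given by \eqref{eq:schoenberg}, then $\E[\tau_{r}(\bK^{(R)})]\leq\tau_{r}(\bK)$.
\end{lem}
\begin{proof}
We may assume that $r<N$. For a Hermitian matrix $A$, the number $r\tau_{r}(A)$ is the minimum of $\tr(PA)$ over the orthogonal projections $P$ of rank $N-r$. Hence $\tau_{r}$ is concave and invariant under unitary conjugation. The second claim is Jensen's inequality. For the first, let $s<s'$ and let $\boldsymbol{\eta}$ be a centered Gaussian vector with covariance $2(s'-s)I$. Let $U$ be the diagonal matrix with entries $\exp(\mathrm{i}\boldsymbol{\eta}^{\top}\bx_{j})$. Then $\bK^{(s')}=\E[U\bK^{(s)}U^{*}]$, and Jensen's inequality applies again.
\end{proof}

We can now prove the main result. From here on, $\tO$ hides powers of $\log(Nd\Delta/\delta)$.

\begin{thm}\label{thm:main}
Let $\bx_{1},\ldots,\bx_{N}\in\R^{d}$ be distinct, let $1\leq r\leq N$, and let $\delta\in(0,1/2)$. A randomized algorithm, which is not given any kernel, computes in
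\begin{equation}
\tO\big(d^{1+2\theta}Nr^{\theta}+(d^{3}r)^{\omega}\big)\label{eq:time}
\end{equation}
operations a set $S$ of $\tO(d^{3}r)$ indices and a representation of a matrix $L\in\R^{N\times N}$ whose columns outside $S$ vanish, such that

a) $L$ and $L^{\top}$ can be applied to a vector in $\tO(d^{1+2\theta}Nr^{\theta}+(d^{3}r)^{2})$ operations,

b) with probability at least $1-\delta$, simultaneously for all $K\in\Phi_{\infty}$,
\begin{equation}
\|(I-L)\bK^{1/2}\|^{2}\leq\tau_{r}(\bK)+\delta,\label{eq:main}
\end{equation}

c) on the same event, $\|\mathbf{f}-L\mathbf{f}\|^{2}\leq(\tau_{r}(\bK)+\delta)\|f\|_{\cH_{K}}^{2}$ for all $K\in\Phi_{\infty}$ and all $f\in\cH_{K}$.
\end{thm}
\begin{proof}
We prove \eqref{eq:main} with $600\,\tau_{r}(\bK)+2000\,\delta$ on the right-hand side, for any $r\leq600N$. By \eqref{eq:tail}, running the algorithm with $600r$ and $\delta/2000$ then gives the stated bound.

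Let $T$ be as in Lemma~\ref{lem:gauss}, and let $n$ be the least integer such that
\[
\eta:=(2T+1)2^{-n}\leq\frac{\delta}{6N^{2}}.
\]
Consider the grid of all scales $\frac{1}{2}e^{-n}(1+\frac{1}{8n^{2}})^{j}$, $j\geq0$, that do not exceed $n\Delta^{2}$. It has $Q=\tO(1)$ elements. Apply Theorem~\ref{thm:product} to the product matrices that Lemma~\ref{lem:gauss} provides at these scales. Since $T=\tO(d)$ and $b=\tO(1)$, this gives \eqref{eq:time}, the size of $S$, and a).

Assume that the conclusions of Theorem~\ref{thm:product} hold. Fix a unit vector $u$, and put
\[
v=(I-L)^{\top}u,\qquad\varphi(s)=v^{\top}\bK^{(s)}v\geq0,\qquad\tau(s)=\tau_{r}(\bK^{(s)}).
\]
We have $\|v\|^{2}\leq(1+\sqrt{2N})^{2}\leq6N$. An entrywise perturbation of size $\eta$ has operator norm at most $N\eta$. It therefore changes the quadratic form at $v$ by at most $\delta$, and it changes $\tau_{r}$ by at most $N^{2}\eta\leq\delta$. By \eqref{eq:product},
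\begin{equation}
\varphi(s)\leq300\,\tau(s)+601\,\delta\qquad\text{for every scale }s\text{ of the grid.}\label{eq:grid}
\end{equation}

Next let $s\in[e^{-n},n\Delta^{2}]$, and consider the interval $\mathcal{I}=[s/2,s]$. For $\rho\geq0$, the Taylor polynomial of degree $n$ of $s'\mapsto e^{-s'\rho}$ at the point $3s/4$ has an error on $\mathcal{I}$ of at most
\[
\frac{(s\rho/4)^{n+1}}{(n+1)!}e^{-s\rho/2}\leq2^{-n-1}\leq\eta.
\]
Hence some polynomial $p$ of degree at most $n$ satisfies $|p-\varphi|\leq\delta$ on $\mathcal{I}$. By \eqref{eq:grid} and Lemma~\ref{lem:monotone}, we have $|p|\leq300\,\tau(s)+602\,\delta$ at the grid points of $\mathcal{I}$. Every point of $\mathcal{I}$ is within $s/(8n^{2})$ of such a grid point. Markov's inequality for polynomials gives $\max_{\mathcal{I}}|p'|\leq(4n^{2}/s)\max_{\mathcal{I}}|p|$. Therefore
\[
\max_{\mathcal{I}}|p|\leq300\,\tau(s)+602\,\delta+\tfrac{1}{2}\max_{\mathcal{I}}|p|,
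\]
and so $\varphi(s)\leq600\,\tau(s)+1205\,\delta$.

If $s\geq0$ lies outside $[e^{-n},n\Delta^{2}]$, moving it to the nearer endpoint changes each entry of $\bK^{(s)}$ by at most $e^{-n}\leq\eta$. It follows that $\varphi(s)\leq600\,\tau(s)+2000\,\delta$ for all $s\geq0$. For any $K\in\Phi_{\infty}$, equation \eqref{eq:schoenberg} and Lemma~\ref{lem:monotone} now give
\[
\|\bK^{1/2}(I-L)^{\top}u\|^{2}=\E[\varphi(R)]\leq600\,\tau_{r}(\bK)+2000\,\delta.
\]
Since $u$ is arbitrary, this proves b). For c), recall that every $f\in\cH_{K}$ satisfies $\mathbf{f}=\bK^{1/2}w$ for some $w$ with $\|w\|\leq\|f\|_{\cH_{K}}$.
\end{proof}

\begin{rem}
Suppose that $d$ and the logarithmic factors are $N^{o(1)}$, and that $r=N^{\gamma}$. The first term of \eqref{eq:time} dominates for $\gamma\leq0.57$. The whole bound is smaller than $Nr$ by a power of $N$ for $0<\gamma\leq0.72$.
\end{rem}

\section{Computational consequences}\label{sec:consequences}

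The kernel enters the algorithms of this section only through the block $\bK_{SS}$. All distances within $S$ are given by one matrix product, so this block is computed within the bound \eqref{eq:time}. We assume that $K$ is not constant. Then $R>0$ with positive probability, and $\bK_{SS}$ is positive definite because Gaussian kernel matrices at distinct points are. Let $\bK_{SS}=BB^{\top}$ be its Cholesky factorization.

\begin{cor}\label{cor:sum}
Let $K\in\Phi_{\infty}$ and $\lambda=\tau_{r}(\bK)+\delta$, and suppose that \eqref{eq:main} holds.

a) The matrix $\widetilde{\bK}=L\bK L^{\top}$ can be applied within the bound of Theorem~\ref{thm:main}a). It satisfies $\|\widetilde{\bK}-\bK\|\leq2\sqrt{\lambda\|\bK\|}+\lambda$ and, for every $\mu\geq\lambda$,
\[
\big(1-2\sqrt{\lambda/\mu}\big)(\bK+\mu I)\preceq\widetilde{\bK}+\mu I\preceq\big(1+2\sqrt{\lambda/\mu}\big)(\bK+\mu I).
\]

b) If $g$ is a centered Gaussian vector with covariance $\bK$, then $Lg$ can be simulated within the same bound, and the covariance of $g-Lg$ is at most $\lambda I$.
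\end{cor}
\begin{proof}
The matrix $\widetilde{\bK}$ involves only $\bK_{SS}$. The vector $Lg$ involves only $g_{S}$, which is simulated with $B$. By \eqref{eq:main}, $\big|\|v\|_{\widetilde{\bK}}-\|v\|_{\bK}\big|\leq\sqrt{\lambda}\|v\|$ for every $v$. Hence
\[
|v^{\top}(\widetilde{\bK}-\bK)v|\leq2\sqrt{\lambda}\|v\|\|v\|_{\bK}+\lambda\|v\|^{2}\leq\big(\sqrt{\lambda/\mu}+\lambda/\mu\big)\|v\|_{\bK+\mu I}^{2},
\]
which gives a). The covariance in b) is $(I-L)\bK(I-L)^{\top}$.
\end{proof}

Given $y\in\R^{N}$ and $\mu>0$, kernel ridge regression minimizes
\[
\cJ(f)=\|\mathbf{f}-y\|^{2}+\mu\|f\|_{\cH_{K}}^{2}
\]
over $\cH_{K}$. The minimizer $f^{*}$ is also the posterior mean of Gaussian process regression with noise variance $\mu$.

\begin{cor}\label{cor:krr}
Let $K\in\Phi_{\infty}$, $\mu>0$, $\varepsilon\in(0,1)$, and let $r\leq N$ be an integer with $r\geq\cN_{\varepsilon\mu}(\bK)$. With probability at least $1-\delta$, one can compute the coefficients of a function $\hat{f}=\sum_{j\in S}\alpha_{j}K(\cdot-\bx_{j})$ such that
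\[
\cJ(\hat{f})\leq(1+\varepsilon)\,\cJ(f^{*}).
\]
The cost is \eqref{eq:time}, where $\tO$ also hides powers of $\log(2+1/\varepsilon+1/\mu)$.
\end{cor}
\begin{proof}
Let $\gamma=\sqrt{\varepsilon}/10$. Apply Theorem~\ref{thm:main} with $\min\{400r,N\}$ and $\min\{\delta,\varepsilon\mu/200\}$. By \eqref{eq:tail}, we get $\|\mathbf{f}-L\mathbf{f}\|\leq\gamma\sqrt{\mu}\|f\|_{\cH_{K}}$ for all $f$. Define two maps from $\cH_{K}$ to $\R^{N}\oplus\cH_{K}$ by $\cA f=(\mathbf{f},\sqrt{\mu}f)$ and $\widetilde{\cA}f=(L\mathbf{f},\sqrt{\mu}f)$. Then
\begin{equation}
\|(\widetilde{\cA}-\cA)f\|\leq\gamma\sqrt{\mu}\|f\|_{\cH_{K}}\leq\gamma\|\widetilde{\cA}f\|.\label{eq:perturbation}
\end{equation}
Let $\rho=(y,0)-\cA f^{*}$. This vector is orthogonal to the range of $\cA$, and $\|\rho\|^{2}=\cJ(f^{*})\geq\mu\|f^{*}\|_{\cH_{K}}^{2}$. Let $\tilde{f}$ minimize $\|\widetilde{\cA}f-(y,0)\|$, and put $h=\tilde{f}-f^{*}$. The normal equations and \eqref{eq:perturbation} give
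\[
\|\widetilde{\cA}h\|^{2}=\langle(\widetilde{\cA}-\cA)h,\rho\rangle-\langle\widetilde{\cA}h,(\widetilde{\cA}-\cA)f^{*}\rangle\leq2\gamma\|\widetilde{\cA}h\|\|\rho\|.
\]

It remains to compute $\tilde{f}$ approximately. Since $L\mathbf{f}$ depends only on the values of $f$ on $S$, the function $\tilde{f}$ lies in the span of the $K(\cdot-\bx_{j})$, $j\in S$. With coefficients $\alpha=B^{-\top}w$, the problem becomes that of minimizing $\|Fw-y\|^{2}+\mu\|w\|^{2}$, where $F=L_{\cdot S}B$. Here $\|F\|\leq\|\bK^{1/2}\|+\gamma\sqrt{\mu}\leq\sqrt{N}+\sqrt{\mu}$. Moreover $F$ is the product of the matrix $Z$ of Theorem~\ref{thm:product} and an explicit matrix with $\tO(d^{3}r)$ rows and columns. After padding $F$ with zero columns, Lemma~\ref{lem:ridge} applies within the bound \eqref{eq:time}.

We have $\|\rho\|^{2}=\mu y^{\top}(\bK+\mu I)^{-1}y\geq\mu\|y\|^{2}/(N+\mu)$. Lemma~\ref{lem:ridge}b) with accuracy $\gamma\sqrt{\mu/(N+\mu)}$ therefore yields $\hat{f}$ with $\|\widetilde{\cA}(\hat{f}-\tilde{f})\|\leq\gamma\|\rho\|$. Using \eqref{eq:perturbation} once more,
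\[
\cJ(\hat{f})-\cJ(f^{*})=\|\cA(\hat{f}-f^{*})\|^{2}\leq(1+\gamma)^{2}(3\gamma)^{2}\cJ(f^{*})\leq\varepsilon\cJ(f^{*}).\qedhere
\]
\end{proof}

\begin{rem}
We always have $\cN_{\varepsilon\mu}\leq\cN_{\mu}/\varepsilon$. For fixed $\varepsilon$, the leading cost is thus $N\cN_{\mu}^{0.626}$ instead of $N\cN_{\mu}$, however small $\mu$ is. If the eigenvalues decay quickly, then $\cN_{\varepsilon\mu}$ grows slowly as $\varepsilon\to0$, and so does the cost.
\end{rem}

We end with evidence that fast matrix multiplication cannot be avoided.

\begin{prop}\label{prop:hard}
Let $a\geq1$ be an integer and let $0\leq\vartheta<1$. Suppose that a matrix $L$ with property c) of Theorem~\ref{thm:main} and with $|S|=\tO((dr)^{a})$ can always be built and applied in $\tO(d^{a}Nr^{\vartheta}+(dr)^{a})$ operations. Then the following tasks can be performed with error probability at most $1/3$.

a) For fixed $m$, a homogeneous multilinear polynomial of degree $m$ in $d$ variables, with coefficients in $\{0,1\}$, is evaluated exactly at $N$ points of $\{0,1\}^{d}$ in $\tO(Nd^{a+m\vartheta}+d^{3am})$ operations.

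b) For some $c>0$ and infinitely many $h$, a clique of size $h$ in a graph with $d$ vertices is detected in $\cO(d^{(1-c)h})$ operations.
\end{prop}
\begin{proof}
a) Remove repeated points, so that $\Delta\leq\sqrt{d}$. Let $r=\binom{d+m}{m}=\cO(d^{m})$. If $r>N$, direct evaluation is fast enough. Otherwise let $s=1/(100Nd^{2m+1})$, and use the Gaussian kernel
\[
e^{-s\|\bx-\bx'\|^{2}/2}=\sum_{\alpha\in\mathbb{N}^{d}}\phi_{\alpha}(\bx)\phi_{\alpha}(\bx'),\qquad\phi_{\alpha}(\bx)=e^{-s\|\bx\|^{2}/2}\frac{s^{|\alpha|/2}\bx^{\alpha}}{\sqrt{\alpha!}}.
\]
The terms with $|\alpha|\leq m$ form a matrix of rank at most $r$. The sum $\sum_{|\alpha|>m}\phi_{\alpha}(\bx_{i})^{2}$ is the probability that a Poisson variable of mean $s\|\bx_{i}\|^{2}\leq sd$ exceeds $m$. Hence $\tau_{r}(\bK)\leq N(sd)^{m+1}$. Take $\delta=(sd)^{m+1}$.

If $P$ is the polynomial, the function $f(\bx)=e^{-s\|\bx\|^{2}/2}s^{m/2}P(\bx)$ satisfies $\|f\|_{\cH_{K}}^{2}\leq d^{m}$. Evaluate $f$ directly on $S$, in $\tO(d^{3am})$ operations, and apply $L$. This determines each integer $P(\bx_{i})$ with an error of at most $e^{sd/2}\sqrt{2Nsd^{2m+1}}<1/2$.

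b) Let $h=m+3am$, and let $P$ be the sum of the monomials of all cliques of size $m$. For each clique of size $3am$, evaluate $P$ at the indicator vector of its common neighborhood. There is a clique of size $h$ exactly when some value is nonzero. By a), the cost is $\tO(d^{h-(1-\vartheta)m+a})$. Take $c=(1-\vartheta)/(6a+2)$ and $m$ large.
\end{proof}

Bounds as in b) are obtained through fast matrix multiplication \cite{np}, and are conjectured to be out of reach of combinatorial algorithms \cite{abv}. For large $m$, the best exponent that we know in a) is $\vartheta=\theta$, obtained by splitting each monomial in two as in \cite{nz}. Theorem~\ref{thm:main} thus gives every kernel of $\Phi_{\infty}$, on every dataset, the exponent known for a dense polynomial with $r$ coefficients.

\section{Conclusion}\label{sec:conclusion}

We have shown that the accuracy of a rank $r$ kernel approximation does not require $r$ operations per point. Products of two families of about $\sqrt{r}$ random features capture the numerical range of a Gaussian kernel matrix, and they can be applied by rectangular matrix multiplication. Schoenberg's representation then gives a single interpolation operator for the whole class $\Phi_{\infty}$. Kernel summation, Gaussian simulation and ridge regression follow at a cost of $Nr^{0.626}+r^{2.373}$, up to logarithms and a polynomial in $d$.

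These results are asymptotic. The constants and the powers of $d$ are large, rounding errors have not been analyzed, and we make no claim about practical running times. Natural next questions are whether the dependence on $d$ can be made linear, and whether the term $r^{\omega}$ can be lowered to $r^{2}$.

\appendix

\section{Ridge regression with an implicit matrix}\label{app:ridge}

This appendix proves Lemma~\ref{lem:ridge}. The regularization is halved repeatedly as in \cite{lmp,klmms}, and leverage scores are estimated by random projection as in \cite{ss}. We give the argument to show that $F$ is never needed in full.

\begin{proof}[Proof of Lemma~\ref{lem:ridge}]
We use the following consequence of chi-squared concentration. The products of a matrix with $\tO(1)$ independent standard Gaussian vectors determine all its $N$ squared row norms within a factor $2$, with the required probability.

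For $\nu>0$, put $A_{\nu}=F^{\top}F+\nu I$. Call $H$ \emph{good for} $\nu$ if $\frac{1}{2}A_{\nu}\preceq H\preceq\frac{3}{2}A_{\nu}$. From the estimated row norms of $F$, we obtain $\nu=2^{j}\mu\geq\|F\|^{2}$ with $0\leq j=\tO(1)$. The matrix $\nu I$ is good for this $\nu$.

Suppose that $H=BB^{\top}$ is good for $\nu$. The squared row norms of $FB^{-\top}$ are $F_{i}H^{-1}F_{i}^{\top}$, and we estimate them in $\tO(\cost+M^{\omega})$ operations. They are within a constant factor of $F_{i}A_{\nu}^{-1}F_{i}^{\top}$ and of $F_{i}A_{\nu/2}^{-1}F_{i}^{\top}$. Each of these two families has a sum of at most $M$. After multiplication by a constant, the estimates are therefore upper bounds for both families, with sum $\cO(M)$.

Apply Lemma~\ref{lem:rows} to $F$ and $A_{\nu/2}$, using these upper bounds. The sampling matrix selects $\tO(M)$ rows, and $F^{\top}W^{2}F+\frac{\nu}{2}I$ is good for $\nu/2$. This matrix is formed and factored in $\tO(M^{\omega})$ operations. After $j$ rounds we have a matrix $H$ that is good for $\mu$, and one more estimation gives a).

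For b), start from $w=0$ and iterate $w\leftarrow w+\frac{1}{2}H^{-1}(F^{\top}y-Aw)$. The eigenvalues of $H^{-1}A$ lie in $[\frac{2}{3},2]$, so each step multiplies the error in the norm $\|\cdot\|_{A}$ by at most $\frac{2}{3}$. The initial error is $\|A^{-1}F^{\top}y\|_{A}\leq\|y\|$, and a step costs $\cO(\cost+M^{2})$ operations.
\end{proof}

\section{Product approximation of Gaussian kernels}\label{app:gauss}

This appendix proves Lemma~\ref{lem:gauss}. Replacing a Gaussian by the truncated Fourier series of its periodization is classical; see for example \cite{kps}. We multiply several periodizations with different short periods, so that the number of Fourier terms does not grow with the range of the data.

\begin{proof}[Proof of Lemma~\ref{lem:gauss}]
Let $J=\lceil\log_{2}\Delta\rceil+3$ and $\nu=1/(16\sqrt{Jn})$. Put $\nu_{j}=(1+2^{-j})\nu$ for $0\leq j\leq J-2$, and $\nu_{J-1}=\nu$. All these frequencies lie in $[\nu,2\nu]$. For $u\in\R$, let $\rho_{j}(u)$ be the distance from $u$ to $\nu_{j}^{-1}\mathbb{Z}$. The Poisson summation formula reads
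\[
\sum_{l\in\mathbb{Z}}e^{-(u+l/\nu_{j})^{2}/J}=\nu_{j}\sqrt{\pi J}\sum_{m\in\mathbb{Z}}e^{-\pi^{2}J\nu_{j}^{2}m^{2}}\cos(2\pi m\nu_{j}u).
\]
Let $\kappa_{j}(u)$ be the right-hand side restricted to $|m|\leq8n$. Its coefficients are positive. Hence $\kappa_{j}(u-u')$ is the inner product of two explicit vectors of $\R^{16n+1}$, made of a constant and of sines and cosines of multiples of $u$ and of $u'$.

By comparison with an integral, the omitted terms contribute at most
\[
\operatorname{erfc}(8\pi n\sqrt{J}\nu_{j})\leq\operatorname{erfc}(\pi\sqrt{n}/2)\leq e^{-2n}.
\]
On the left-hand side, the largest term is $e^{-\rho_{j}(u)^{2}/J}$. Since $1/\nu_{j}\geq8\sqrt{Jn}$, the other terms contribute at most $2\sum_{l\geq1}e^{-16n(2l-1)^{2}}\leq3e^{-16n}$. Therefore
\begin{equation}
\big|\kappa_{j}(u)-e^{-\rho_{j}(u)^{2}/J}\big|\leq e^{-n}.\label{eq:kappa}
\end{equation}

Let $|u|\leq\sqrt{n}\Delta$, so that $\nu|u|\leq2^{J-3}$, and put $g(u)=\prod_{j}e^{-\rho_{j}(u)^{2}/J}$. If $\nu|u|\leq1/4$, then $\rho_{j}(u)=|u|$ for all $j$, and $g(u)=e^{-u^{2}}$.

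If $\nu|u|>1/4$, then some $j\in\{0,\ldots,J-2\}$ satisfies $2^{-j}\nu|u|\in(1/4,1/2]$. Since $\nu_{j}u-\nu_{J-1}u=2^{-j}\nu u$, one of the numbers $\nu_{j}u$ and $\nu_{J-1}u$ is at distance more than $1/8$ from $\mathbb{Z}$. The corresponding $\rho$ exceeds $1/(16\nu)=\sqrt{Jn}$. In this case both $g(u)$ and $e^{-u^{2}}$ lie in $[0,e^{-n}]$.

Now let $(u_{1},\ldots,u_{d})=\sqrt{s}(\bx_{i}-\bx_{i'})$. Each coordinate is at most $\sqrt{n}\Delta$ in absolute value, so $\prod_{l\leq d}g(u_{l})$ differs from $\bK_{ii'}^{(s)}$ by at most $e^{-n}$. By \eqref{eq:kappa}, it differs from $\prod_{l\leq d}\prod_{j}\kappa_{j}(u_{l})$ by at most $(1+e^{-n})^{T}-1\leq2Te^{-n}$. This last product, viewed as a function of $(i,i')$, is the required product matrix of length $T=dJ$.
\end{proof}

\end{document}
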